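# Sharp Stationarity Regions for Stochastic Nesterov Acceleration: Divergent Examples, Worst-Case Moments, and Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the stationarity theory of Wu (2026) for constant-parameter stochastic Nesterov acceleration can be extended. That theory assumes mean strong convexity $\mu$ and a stochastic $L^p$ Lipschitz constant $L$. It covers step sizes $\gamma$ of order at most $(1-\beta)^2$, where $\beta$ is the momentum. Wu also solves a scalar random-curvature model and leaves open whether it is the worst case.

For mean-square stability we prove that it is. All admissible nonlinear problems, in all dimensions, are stable if and only if
$$
\gamma\,\frac{1+\beta+\beta(1+2\beta)\mu\gamma}{1-\beta^2+\beta(1+2\beta)\mu\gamma}<\frac{2\mu}{L^2}.
$$
The case $\beta=1$ is included. At every step strictly beyond this boundary we construct a problem whose state diverges almost surely. Inside it we compute the exact worst-case stationary mean-square error. This error is approached by nonquadratic losses and has a double pole at the boundary when $L>\mu$.

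For $1<p<2$ and $L>\mu$, the critical step has order $(1-\beta)^{2/p}$, with a matching divergent example in dimension $15$. These results also cover heavy ball and every intermediate look-ahead. A nondegeneracy condition on the noise adds uniqueness of the invariant law and, for $p\ge2$, a central limit theorem from every initial pair. For monotone operators that are not gradients, Wu's explicit step bound cannot be enlarged by any constant factor.

**Keywords:** stochastic Nesterov acceleration; stationary distribution; mean-square stability; lower bounds; heavy-tailed gradients.

**MSC 2020:** 60J05; 60G10; 62L20; 90C15.

## 1. Introduction

Momentum methods (Polyak, 1964; Nesterov, 1983) with noisy gradients and a fixed step keep fluctuating around the minimizer. Inference from their iterates therefore rests on an invariant law. This paper asks for which step sizes such a law is guaranteed to exist, and how large its moments can be.

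We consider
$$
Y_k=\Theta_k+\nu\beta(\Theta_k-\Theta_{k-1}),\qquad
\Theta_{k+1}=\Theta_k+\beta(\Theta_k-\Theta_{k-1})-\gamma G(Y_k,X_{k+1}),
\tag{1}
$$
with i.i.d. data $(X_k)$, $\gamma>0$, $0<\beta\le1$ and $0\le\nu\le1$. Nesterov's method is $\nu=1$, and heavy ball is $\nu=0$.

For $\nu=1$ and $\beta<1$, Wu (2026) derives stationarity, moment bounds and limit theorems from geometric moment contraction (GMC). His explicit mean-square condition is
$$
\gamma<\Gamma_{\rm NAG}(\beta)=\frac{2\mu(1-\beta)^2}{L^2(1-\beta+2\beta^2)}.
\tag{2}
$$
His Theorem 10.9 gives the mean-square boundary $\Gamma_{\rm sc}(\beta)$ of the scalar model $G(\theta,X)=H\theta-\xi$ with $\mathbb EH=\mu$ and $\mathbb EH^2=L^2$.

The two bounds are far apart. At $(\mu,L,\beta)=(1,1.5,0.99)$ they are about $4.5\times10^{-5}$ and $0.239$. Wu leaves open whether the scalar model is the worst case among nonlinear and multivariate problems. He also asks for better step-size regions when only a moment of order $p<2$ is available. We answer both questions for stationarity and moment stability, the first exactly and the second up to constants.

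### 1.1 Main contributions

The second-moment results depend on one number, the effective step
$$
\widehat\gamma=\gamma\,\frac{1+\beta+\nu\beta(1+2\nu\beta)\mu\gamma}{1-\beta^2+\beta(1+2\nu\beta)\mu\gamma}.
\tag{3}
$$

**(i) The exact stability region.** Every admissible problem is mean-square stable if and only if $\widehat\gamma L^2<2\mu$ (Theorems 3.3 and 4.2). For $\nu=1$ this is $\gamma<\Gamma_{\rm sc}(\beta)$. With nondegenerate noise, the central limit theorem holds throughout this region (Theorem 7.2).

**(ii) Divergence beyond it.** If $\widehat\gamma L^2>2\mu$, there is an admissible problem with Gaussian data whose state tends to infinity almost surely from every initial pair. Higher moment assumptions do not prevent this (Theorem 4.2).

**(iii) The exact worst-case error.** Inside the region, the supremum of the stationary value of $\mathbb E|Y-\theta^\star|^2$ is
$$
\frac{\sigma^2}{\big(\sqrt{2\mu/\widehat\gamma-\mu^2}-\sqrt{L^2-\mu^2}\big)^2},
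$$
where $\sigma$ bounds the noise at the minimizer $\theta^\star$. We also find the supremum for $\Theta$ (Theorem 5.1).

**(iv) The sharp order under fractional moments.** For $1<p<2$ and $L\ge3\mu$, the critical step equals
$$
\min\Big\{(1-\beta)\Big(\frac{\mu}{L^p}\Big)^{1/(p-1)},\ (1-\beta)^{2/p}\frac{\mu}{L^2}\Big\}
\tag{4}
$$
up to factors depending only on $p$ (Theorem 6.1).

**(v) Gradient structure is necessary.** The proof of (2) works for monotone operators. In that larger class the constant in (2) is optimal at every fixed $\beta<1$ (Proposition 4.3).

We do not claim GMC in the enlarged regions. Our positive results control one trajectory at a time. The divergent examples exclude stationarity, so they exclude GMC as well.

### 1.2 Positioning relative to the literature

**Stationarity of nonlinear momentum.** The closest works are Wu (2026) and, for heavy ball, Lee, Zummo and Wu (2026). They use the same assumptions as we do and prove the stronger property of GMC in smaller regions. Table 1 compares the regions. Can, Gürbüzbalaban and Zhu (2019) obtain invariant laws when the noise variance is bounded uniformly in the state.

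*Table 1. Step-size ranges as $\beta\uparrow1$, for fixed $L>\mu$. Powers of $1-\beta$ denote orders of magnitude.*

| Moment | Wu, $\nu=1$ | Lee–Zummo–Wu, $\nu=0$ | This paper, $0\le\nu\le1$ |
|---|---|---|---|
| $p=2$ | $(1-\beta)^2$ | $(1-\beta)^2$ | $\widehat\gamma L^2<2\mu$, exact; order at least $1-\beta$ |
| $p>2$ | $(1-\beta)^3$ | $(1-\beta)^2$ | Same boundary for existence of an invariant law; $p$th moment if $(p-1)\widehat\gamma L^2<2\mu$ |
| $1<p<2$ | $(1-\beta)^{(p+1)/(p-1)}$ | $(1-\beta)^2$ | $(1-\beta)^{2/p}$, sharp |

**Random quadratics.** Mean-square thresholds for momentum on random quadratics appear in the two closest works and in Andreyev et al. (2026), Wang et al. (2026) and Sharma et al. (2026). The scalar formula is thus known. What we add is its sufficiency for nonquadratic problems. Mean-square instability need not imply divergence, as Meterez et al. (2026) discuss. Our example closes this gap by concentration in high dimension, an idea familiar from random matrix products (Cohen and Newman, 1984).

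**Lyapunov methods.** Using the objective value at the previous iterate is an idea from heavy-ball analyses (Ghadimi, Feyzmahdavian and Johansson, 2015; Sebbouh, Gower and Defazio, 2021). Our energy is a storage function in the sense of Hu and Lessard (2017). Gupta, Siegel and Wojtowytsch (2024) give sufficient conditions for Nesterov's method when the noise is smaller than the gradient, which is a different noise class.

**Heavy tails.** Liu (2026) and Yamada, Sato and Iiduka (2026) prove finite-time optimization bounds for momentum under heavy-tailed noise. We study the threshold for an invariant law when the noise may grow linearly with the state.

## 2. Setup and the effective step size

Write $m(\theta)=\mathbb EG(\theta,X)$ and $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. Fix $0<\mu\le L$, $\sigma>0$ and $p>1$.

**Assumption 2.1 (Mean strong convexity).** The field $m$ is the gradient of a $\mu$-strongly convex function $f$ on $\mathbb R^d$, with minimizer $\theta^\star$.

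**Assumption 2.2 (Stochastic Lipschitz continuity).** For all $\theta,\vartheta$,
$$
\|G(\theta,X)-G(\vartheta,X)\|_p\le L|\theta-\vartheta|,\qquad \|G(\theta^\star,X)\|_p\le\sigma .
$$

When $G$ is the gradient of a sample loss, these are the assumptions of Wu (2026), since $m$ is then a gradient by Fubini's theorem. Sample losses may be nonconvex. By Jensen's inequality, $m$ is $L$-Lipschitz.

Let $\mathcal C_p$ be the class of all such problems, in all finite dimensions. We normalize $\theta^\star=0$ and $f(0)=0$. The state $Z_k=(\Theta_k,\Theta_{k-1})$ is a Markov chain, and $\mathbb E_z$ denotes expectation given $Z_0=z$.

**Definition 2.3.** A problem is *$L^p$ stable* if there are $C<\infty$ and $r\in(0,1)$ such that $\mathbb E_z|Z_k|^p\le C(1+r^k|z|^p)$ for all $z$ and $k$. It is *divergent* if $|Z_k|\to\infty$ almost surely from every $z$.

A divergent problem has no invariant probability law.

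**Lemma 2.4.** An $L^p$ stable problem in $\mathcal C_p$ has an invariant law, and each of its invariant laws has a finite $p$th moment.

*Proof.* The next state is $L^p$-continuous in the current one, so the chain is Feller. Bounded moments and the Krylov–Bogoliubov theorem give an invariant law. If $\pi$ is invariant, then for all $K$ and $k$,
$$
\int\min\{K,|z|^p\}\,d\pi\le\int\min\{K,C(1+r^k|z|^p)\}\,d\pi .
$$
Let $k\to\infty$ and then $K\to\infty$. ∎

We use the abbreviations
$$
a=\mu\gamma,\quad \varepsilon=1-\beta,\quad \eta=\nu\beta,\quad \omega=(1+2\eta)a,\quad \chi=\beta-\varepsilon\eta,\quad b=\beta-\eta a .
$$
Note that $\beta^2\le\chi\le\beta$ and $b\le1$. Define the positive weights
$$
c_1=1+\beta+\eta\omega,\qquad c_2=(1+\beta)\chi,\qquad c_3=1-\beta^2+\beta\omega ,
$$
so that $\widehat\gamma=\gamma c_1/c_3$. Expansion gives
$$
\beta c_1-\eta c_3=c_2,\qquad c_3-\varepsilon c_1=\omega\chi,
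\tag{5}
$$
$$
D:=a(2c_3-ac_1)=a(1-b)(2+2b-a)=c_1\gamma^2\Big(\frac{2\mu}{\widehat\gamma}-\mu^2\Big).
\tag{6}
$$
Put
$$
\tau=\sqrt{L^2-\mu^2},\qquad \tau_\star=\sqrt{2\mu/\widehat\gamma-\mu^2}\quad\text{when }D>0 .
$$
Then $\widehat\gamma L^2<2\mu$ holds exactly when $D>0$ and $\tau<\tau_\star$.

For a state $z=(x,x')$, write $s=x-x'$ and $y=y(z)=x+\eta s$. A step with scaled gradient $g\in\mathbb R^d$ leads to
$$
z_+(g)=(x+\beta s-g,\ x),\qquad y(z_+(g))=y+\chi s-(1+\eta)g .
\tag{7}
$$
In (1), $g=\gamma G(y,X)$. Its mean is $\bar g=\nabla F(y)$, where $F=\gamma f$.

Let $Az=z_+(ay)$ be the noiseless step for $f=\mu|\cdot|^2/2$. On each coordinate, $A$ acts as a $2\times2$ matrix with characteristic polynomial
$$
\varphi(\lambda)=\lambda^2-(1+b-a)\lambda+b,\qquad \varphi(1)=a,\qquad\varphi(-1)=2+2b-a .
\tag{8}
$$
By (6), $b\le1$ and the Jury conditions, both roots lie in the open unit disk if and only if $D>0$.

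## 3. Moment stability for every momentum parameter

The points $x'$, $x$ and $y$ lie on one line, in that order. This lets the look-ahead gradient control the change of $F$ over the previous step. By strong convexity,
$$
F(x)-F(x')=\int_0^1\langle\nabla F(y-(\eta+t)s),s\rangle\,dt\le\langle\bar g,s\rangle-\frac\omega2|s|^2 .
\tag{9}
$$
Equality holds when $F=a|\cdot|^2/2$.

Define the energy
$$
V(z)=c_1|s|^2+2c_2F(x')+c_3N(z),\qquad N(z)=|x|^2-\beta|x'|^2-|s|^2 .
$$
For fixed $x'$, it is a quadratic polynomial in $x$ with leading term $c_1|x|^2$.

**Lemma 3.1 (Energy identity).** For all $z$ and $g$,
$$
V(z_+(g))-V(z)=-2c_3\langle y,g\rangle+c_1|g|^2-2c_2\Big\{\langle g,s\rangle-\frac\omega2|s|^2-F(x)+F(x')\Big\}.
\tag{10}
$$
At $g=\bar g$, the expression in braces is nonnegative.

*Proof.* The new increment is $\beta s-g$, and
$$
|\beta s-g|^2-|s|^2=-(1-\beta^2)|s|^2-2\beta\langle s,g\rangle+|g|^2 .
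\tag{11}
$$
Using $|x|^2-|x'|^2=2\langle x,s\rangle-|s|^2$, we also get
$$
N(z_+(g))-N(z)=(1+\beta)|s|^2-2\langle y,g\rangle+2\eta\langle s,g\rangle .
\tag{12}
$$
Add $c_1$ times (11) to $c_3$ times (12). By (5), the coefficient of $\langle s,g\rangle$ is $-2c_2$, and that of $|s|^2$ is $c_2\omega$. This proves (10). The last claim is (9). ∎

The first two terms in (10) equal $(c_3^2/c_1)\{|y-\widehat\gamma G|^2-|y|^2\}$. Up to this constant factor, $V$ decreases on average at least as much as the squared distance does under plain SGD with step $\widehat\gamma$. The form $N$ is indefinite, so positivity of $V$ needs an argument.

**Lemma 3.2 (Positivity).** Let $Q$ be the quadratic form obtained from $V$ by replacing $F$ with $a|\cdot|^2/2$. Then $V\ge Q$ and
$$
Q(Az)=Q(z)-D|y|^2 .
\tag{13}
$$
If $D>0$, then
$$
Q(z)=D\sum_{j\ge0}|y(A^jz)|^2,
\tag{14}
$$
the form $Q$ is positive definite, and $V(z)$ lies between two positive multiples of $|z|^2$.

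*Proof.* We have $a|\cdot|^2/2\le F\le\gamma L|\cdot|^2/2$. This gives $V\ge Q$ and the upper bound on $V$. Equation (13) is (10) with $g=ay$ and equality in (9). If $D>0$, then $A^jz\to0$, and summing (13) gives (14). Finally, if $y(z)=y(Az)=0$, then $\chi s=0$ by (7), so $z=0$. ∎

**Theorem 3.3 (Nonlinear moment stability).** Let $p\ge2$. If $(p-1)\widehat\gamma L^2<2\mu$, then every problem in $\mathcal C_p$ is $L^p$ stable.

*Proof.* The hypothesis implies $D>0$, so $V\ge0$. Fix $z$. Completing the square gives
$$
V(z_+(g))=h+c_1|v-g|^2,
$$
where $h\ge0$ and $v$ do not depend on $g$.

Apply Lemma A.1(i) in $\mathbb R^{1+d}$ with $w=(\sqrt h,\sqrt{c_1}\,v)$ and $\xi=(0,-\sqrt{c_1}\,g)$. By Lemma 3.1 and $\langle y,\bar g\rangle\ge a|y|^2$,
$$
|w|^2+2\langle w,\mathbb E\xi\rangle=V(z_+(\bar g))-c_1|\bar g|^2\le V(z)-2ac_3|y|^2 .
$$
Therefore
$$
\{\mathbb E_zV(Z_1)^{p/2}\}^{2/p}\le V(z)-2ac_3|y|^2+(p-1)c_1\gamma^2(L|y|+\sigma)^2 .
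$$
The hypothesis says that $2ac_3>(p-1)c_1\gamma^2L^2$. So the right side is at most $V(z)-c|y|^2+C$ for some constants $c,C>0$.

Put $\mathcal V=V^{p/2}$. The map $t\mapsto t^{p/2}$ is superadditive on $[0,\infty)$. Hence, for every $\delta>0$,
$$
\mathbb E_z\mathcal V(Z_1)\le(V(z)+C)^{p/2}-c^{p/2}|y|^p\le(1+\delta)\mathcal V(z)-c^{p/2}|y|^p+C_\delta .
$$
Using this twice,
$$
\mathbb E_z\mathcal V(Z_2)\le(1+\delta)^2\mathcal V(z)-c^{p/2}\big(|y|^p+\mathbb E_z|Y_1|^p\big)+C'_\delta .
$$
By (7), $\chi|s|\le|\mathbb E_zY_1|+(1+2\gamma L)|y|$. Thus $|y|^p+\mathbb E_z|Y_1|^p\ge c'\mathcal V(z)$, with $c'>0$ independent of $\delta$.

For small $\delta$ we obtain $\mathbb E_z\mathcal V(Z_2)\le r\mathcal V(z)+C'_\delta$ with $r\in(0,1)$. Iterate this bound, use the one-step bound at odd times, and apply Lemma 3.2. ∎

**Remark 3.4 (The region at $p=2$).** For Nesterov's method, $\widehat\gamma L^2<2\mu$ reads
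$$
\beta(1+2\beta)\mu L^2\gamma^2+\{(1+\beta)L^2-2\beta(1+2\beta)\mu^2\}\gamma<2\mu(1-\beta^2).
$$
This is the inequality that defines $\Gamma_{\rm sc}$ in Wu (2026, Theorem 10.9). At $\beta=1$ we have $\widehat\gamma=\gamma+2/(3\mu)$. Hence Wu's unit-momentum threshold $L^2<3\mu^2$ holds for the whole nonlinear class. For heavy ball the region is
$$
\gamma\{(1+\beta)L^2-2\beta\mu^2\}<2\mu(1-\beta^2).
$$

## 4. Almost-sure divergence beyond the boundary

Beyond $\Gamma_{\rm sc}$ the scalar model loses its second moment, but it may keep an invariant law. The following family loses the invariant law as well.

Let $\Xi$ be a $d\times d$ matrix of independent standard normals, and put $W=(\Xi+\Xi^{\mathsf T})/\sqrt{2(d+1)}$. Let $U$ be centered Gaussian with covariance $I_d/d$, and let $R\ge0$ be a bounded random scalar. Take $W,U,R$ independent. For $t\ge0$, set
$$
G(\theta,X)=\mu\theta+R\,(tW\theta+\sigma U).
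\tag{15}
$$
This is the gradient of a quadratic sample loss, and $m(\theta)=\mu\theta$. The vector $Wv$ is centered Gaussian with covariance $(|v|^2I_d+vv^{\mathsf T})/(d+1)$. In particular, $\|Wv\|_2=|v|$.

Call $P$ a *monic form* if $P(x,x')=|x-\alpha x'|^2+\alpha'|x'|^2$ with $\alpha\in\mathbb R$ and $\alpha'\ge0$. We use the convention $1/0=\infty$.

**Lemma 4.1 (Inverse drift).** In model (15) with $d\ge7$, every monic form satisfies
$$
\mathbb E_z\Big[\frac1{P(Z_1)}\,\Big|\,R_1\Big]\le\Big\{P(Az)+\gamma^2R_1^2\Big(\frac{d-7}{d+1}t^2|y|^2+\frac{d-4}{d}\sigma^2\Big)\Big\}^{-1}.
$$

*Proof.* The case $R_1=0$ is immediate. Given $R_1>0$, the first component of $Z_1-Az$ is centered Gaussian, and the second is zero. The covariance of the first has trace $\gamma^2R_1^2(t^2|y|^2+\sigma^2)$. Its largest eigenvalue is $\gamma^2R_1^2\{2t^2|y|^2/(d+1)+\sigma^2/d\}$. Apply Lemma A.2. ∎

**Theorem 4.2 (Sharpness of the boundary).**

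(a) Model (15) with $R\equiv1$ is divergent whenever $d\ge7$ and
$$
\frac{d-7}{d+1}\,t^2\ge\frac{2\mu}{\widehat\gamma}-\mu^2 .
\tag{16}
$$

(b) If $\widehat\gamma L^2>2\mu$, then $\mathcal C_p$ contains a divergent problem for every $p>1$.

(c) Every problem in $\mathcal C_2$ is $L^2$ stable if and only if $\widehat\gamma L^2<2\mu$.

*Proof.* (a) If $D>0$, let $P=Q/c_1$. This is a monic form, and $P(Az)=P(z)-\gamma^2\tau_\star^2|y|^2$.

If $D\le0$, label the roots of (8) so that $|\lambda_1|\ge1$. Let $P(z)=|x-\lambda_2x'|^2$, using the Hermitian norm if $\lambda_2$ is not real. This is also a monic form, and $P(Az)=|\lambda_1|^2P(z)\ge P(z)$.

In both cases, (16) and Lemma 4.1 give
$$
\mathbb E_z\frac1{P(Z_1)}\le\frac1{P(z)+c},\qquad c=\frac{d-4}{d}\gamma^2\sigma^2 .
$$
Thus $(1/P(Z_k))_{k\ge1}$ is a nonnegative supermartingale. Its means $u_k$ satisfy $u_1\le1/c$ and, by Jensen's inequality, $u_{k+1}\le u_k/(1+cu_k)$. Hence $u_k\le1/(ck)$, and the almost-sure limit is zero. This proves $|Z_k|\to\infty$.

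(b) Use (15) with $R\equiv1$ and with $\sigma/2$ in place of $\sigma$. If $D\le0$, take $t=0$. Otherwise take $\tau_\star<t<\tau$. Then (16) holds for all large $d$.

For a unit vector $v$, the law of $|\mu v+tWv|$ does not depend on $v$. As $d\to\infty$, Gaussian concentration gives $\|\mu v+tWv\|_p\to(\mu^2+t^2)^{1/2}$ and $\|U\|_p\to1$. So the problem belongs to $\mathcal C_p$ for large $d$.

(c) By Theorem 3.3 and (b), only the case $\widehat\gamma L^2=2\mu$ remains. Take $R\equiv1$ and $t=\tau$, which gives a problem in $\mathcal C_2$. Now $D=c_1\gamma^2\tau^2$, so (13) yields
$$
\mathbb E_zQ(Z_1)=Q(Az)+c_1\gamma^2(\tau^2|y|^2+\sigma^2)=Q(z)+c_1\gamma^2\sigma^2 .
$$
Hence $\mathbb E_zQ(Z_k)\to\infty$, and the second moments are unbounded. ∎

For $p>2$ we have $\mathcal C_p\subset\mathcal C_2$. So $\widehat\gamma L^2=2\mu$ is the boundary for guaranteed existence of an invariant law at every $p\ge2$.

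### 4.1 Monotone operators

Wu observes that his contraction proofs only need $m$ to be strongly monotone. Our inequality (9) needs a potential, and the difference is essential. Rotations are a known obstacle to positive momentum (Gidel et al., 2019). The next calculation shows that they give exactly the constant in (2).

**Proposition 4.3.** Fix $\nu=1$, $0<\beta<1$ and $c>1$. For all sufficiently large $L/\mu$, there is a problem on $\mathbb R^2$ that has no invariant law at $\gamma=c\,\Gamma_{\rm NAG}(\beta)$. Its mean field is $\mu$-strongly monotone, and it satisfies Assumption 2.2 with $p=2$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and take $G(\theta,X)=(\mu+i\tau)\theta+\sigma U$. Both stated conditions hold. With $w=1-\gamma(\mu+i\tau)$, the characteristic polynomial is $\lambda^2-(1+\beta)w\lambda+\beta w$.

If both roots lie in the open unit disk, the Schur–Cohn criterion gives
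$$
(1+\beta)\big|w-\beta|w|^2\big|<1-\beta^2|w|^2 .
$$
Writing $v=|w|^2$ and squaring, we get
$$
\Phi:=(1-\beta^2v)^2-(1+\beta)^2v\{1-2\beta(1-a)+\beta^2v\}>0 .
$$

Write $\gamma=\varrho\mu/L^2$, with $\varrho=2c\varepsilon^2/(1-\beta+2\beta^2)$. Then $v=1-(2-\varrho)a$, and $a=\varrho\mu^2/L^2\to0$ as $L/\mu\to\infty$. Expanding in $a$,
$$
\Phi=(1+\beta)\{2\varepsilon^2-\varrho(1-\beta+2\beta^2)\}a+O(a^2).
$$
This is negative for large $L/\mu$, so some root has $|\lambda_1|\ge1$.

The variable $\ell_k=\Theta_k-\lambda_2\Theta_{k-1}$ satisfies $\ell_{k+1}=\lambda_1\ell_k-\gamma\sigma U_{k+1}$. From any fixed start it is an isotropic Gaussian whose variance tends to infinity. Hence no invariant law exists. ∎

## 5. Exact worst-case stationary moments and bias

Theorem 8.1 of Wu (2026) bounds the stationary second moment for steps below $\Gamma_{\rm NAG}$. We now find the best possible bound on the full stability region.

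**Theorem 5.1 (Worst-case stationary error).** Suppose $\widehat\gamma L^2<2\mu$, and put $\rho=\sigma/(\tau_\star-\tau)$. Taking suprema over all problems in $\mathcal C_2$ and all their invariant laws,
$$
\sup\mathbb E|Y-\theta^\star|^2=\rho^2,\qquad \sup\mathbb E|\Theta-\theta^\star|^2=\frac{1+b}{c_1}\,\rho^2 .
$$

*Proof.* *Upper bound for $Y$.* Let $z$ have an invariant law. Its second moment is finite by Theorem 3.3 and Lemma 2.4. Put
$$
\mathcal Y=\mathbb E|y|^2,\quad \mathcal S=\mathbb E|s|^2,\quad e_1=\mathbb E\langle y,\bar g\rangle-a\mathcal Y,\quad e_2=\mathbb E\langle s,\bar g\rangle-\frac\omega2\mathcal S .
$$
Strong convexity gives $e_1\ge0$. Since $x$ and $x'$ have the same law, (9) gives $e_2\ge0$. Taking expectations in (10),
$$
D\mathcal Y+2c_3e_1+2c_2e_2=c_1(\mathbb E|g|^2-a^2\mathcal Y).
\tag{17}
$$

For fixed $y$, let $\xi=G(y,X)-G(0,X)$. Its mean is $m(y)$, and $|m(y)|\ge\mu|y|$. Hence $\|\xi-m(y)\|_2\le\tau|y|$. Since $G(0,X)$ is centered,
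$$
\begin{aligned}
\mathbb E|G(y,X)|^2&=\mathbb E|\xi|^2+2\mathbb E\langle\xi-m(y),G(0,X)\rangle+\mathbb E|G(0,X)|^2\\
&\le\mu^2|y|^2+(\tau|y|+\sigma)^2 .
\end{aligned}
$$
So the right side of (17) is at most $c_1\gamma^2(\tau\sqrt{\mathcal Y}+\sigma)^2$. As $D=c_1\gamma^2\tau_\star^2$, we get $\tau_\star\sqrt{\mathcal Y}\le\tau\sqrt{\mathcal Y}+\sigma$. This is $\mathcal Y\le\rho^2$.

*Upper bound for $\Theta$.* The right side of (17) is now at most $D\rho^2$. Therefore $\mathcal Y\le\rho^2-2c_2e_2/D$.

The equality $\mathbb E|x|^2=\mathbb E|x'|^2$ gives $2\mathbb E\langle x,s\rangle=\mathcal S$. Together with the expectation of (12), this yields
$$
\mathbb E|x|^2=\mathcal Y-\eta(1+\eta)\mathcal S,\qquad c_1\mathcal S=2a\mathcal Y+2e_1-2\eta e_2 .
$$
Since $c_1-2a\eta(1+\eta)=1+b$,
$$
c_1\mathbb E|x|^2=(1+b)\mathcal Y-2\eta(1+\eta)e_1+2\eta^2(1+\eta)e_2 .
\tag{18}
$$
As $|b|<1$, it follows that
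$$
c_1\mathbb E|x|^2\le(1+b)\rho^2-2e_2\Big\{\frac{(1+b)c_2}{D}-\eta^2(1+\eta)\Big\}.
$$
The expression in braces is nonnegative. Indeed, (6) gives $D\le(1-b)(1+b)^2\le1+b$, and $c_2\ge(1+\beta)\beta^2\ge\eta^2(1+\eta)$.

*A matching example.* With $U$ as in Section 4 and $t_d=\tau/(1+\sqrt{2/d})$, take the sample loss
$$
\frac\mu2|\theta|^2+(\sigma+t_d|\theta|)\langle U,\theta\rangle .
$$
Its gradient is $\mu\theta+B(\theta)U$, where
$$
B(\theta)=(\sigma+t_d|\theta|)I_d+t_d\frac{\theta\theta^{\mathsf T}}{|\theta|},\qquad B(0)=\sigma I_d .
$$
Let $e=\theta/|\theta|$. The derivative of $\theta\theta^{\mathsf T}/|\theta|$ in a direction $v=v_0e+v_\perp$, with $v_\perp\perp e$, is $v_0ee^{\mathsf T}+v_\perp e^{\mathsf T}+ev_\perp^{\mathsf T}$. Its Frobenius norm is at most $\sqrt2|v|$. Hence
$$
\|(B(\theta)-B(\vartheta))U\|_2=d^{-1/2}\|B(\theta)-B(\vartheta)\|_{\rm F}\le\tau|\theta-\vartheta|,
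$$
and the problem belongs to $\mathcal C_2$.

Take a two-sided stationary version of the chain, and put $\zeta_k=-\gamma B(Y_{k-1})U_k$. Define scalars $\psi_j$ by $y(A^j(x,0))=\psi_jx$. They decay geometrically, and
$$
Y_0=\sum_{j\ge0}\psi_j\zeta_{-j}.
$$
By (14) at $z=(x,0)$, the weights $\pi_j=\gamma^2\tau_\star^2\psi_j^2$ sum to one.

We already know that $\|Y_k\|_2\le\rho$, so the constants in the next two estimates do not depend on $d$.

- For $l<k$, given the past, $\langle\zeta_k,\zeta_l\rangle$ is centered Gaussian with standard deviation at most $\gamma(\sigma+2\tau|Y_{k-1}|)|\zeta_l|/\sqrt d$. By Cauchy–Schwarz, $\mathbb E|\langle\zeta_k,\zeta_l\rangle|=O(d^{-1/2})$.
- We have $\|\zeta_k+\gamma(\sigma+\tau|Y_{k-1}|)U_k\|_2=O(d^{-1/2})$ and $\mathbb E\big||U_k|^2-1\big|\le\sqrt{2/d}$. Thus $|\zeta_k|^2$ differs from $\gamma^2(\sigma+\tau|Y_{k-1}|)^2$ by $O(d^{-1/2})$ in $L^1$.

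Expanding $|Y_0|^2$ therefore gives
$$
\sum_{j\ge0}\pi_j(\sigma+\tau|Y_{-j-1}|)^2=\tau_\star^2|Y_0|^2+\mathcal E,\qquad \mathbb E|\mathcal E|=O(d^{-1/2}).
$$
Take square roots, apply Jensen's inequality to the weights $\pi_j$, and take expectations:
$$
\sigma+\tau\,\mathbb E|Y_0|\le\tau_\star\,\mathbb E|Y_0|+O(d^{-1/4}).
$$
Hence $\mathbb E|Y_0|\ge\rho-O(d^{-1/4})$, and $\mathcal Y\to\rho^2$ as $d\to\infty$.

In this example $\bar g=ay$, so $e_1=e_2=0$. Equation (18) then gives the second supremum. ∎

**Remark 5.2 (The scalar model does not have the worst variance).** For the scalar model with $\mathbb E\xi^2=\sigma^2$, equation (17) gives $\mathbb E|Y|^2=\sigma^2/(\tau_\star^2-\tau^2)$. The worst case is larger by the factor $(\tau_\star+\tau)/(\tau_\star-\tau)$. When $L>\mu$, this factor is unbounded near the boundary.

**Corollary 5.3 (Invariant-mean bias).** Suppose $\widehat\gamma L^2<2\mu$, the problem is in $\mathcal C_2$, and $\nabla m$ is $K$-Lipschitz in operator norm. Then every invariant law satisfies $|\mathbb E\Theta-\theta^\star|\le K\rho^2/(2\mu)$.

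*Proof.* We follow Wu (2026, Corollary 8.2). Stationarity gives $\mathbb Es=0$, so $\mathbb EY=\mathbb E\Theta$ and $\mathbb Em(Y)=0$. By Taylor's formula, $|\nabla m(0)\,\mathbb EY|\le K\,\mathbb E|Y|^2/2$. Now use $\nabla m(0)\succeq\mu I_d$ and Theorem 5.1. ∎

## 6. Finite $p$th moments for $1<p<2$

By (5), $\widehat\gamma\le\gamma/(1-\beta)$. Under second moments, the usual rescaling $\gamma\propto1-\beta$ with a small constant is therefore safe at every momentum. We show that this fails under a fractional moment.

In this section $\beta<1$. Put
$$
\kappa=\frac L\mu,\qquad M=\max\Big\{1,\frac{\varepsilon^2}{a}\Big\},\qquad
\mathcal I_p=\max\Big\{\Big(\frac a\varepsilon\Big)^{p-1},\frac{a^{p/2}}\varepsilon\Big\}=\frac{a^{p/2}M^{1-p/2}}{\varepsilon}.
$$

**Theorem 6.1 (Sharp order under a fractional moment).** Let $1<p<2$.

(a) If $\kappa^p\mathcal I_p\le1/224$, then every problem in $\mathcal C_p$ is $L^p$ stable. Each invariant law satisfies $\mathbb E|Y-\theta^\star|^p\le56\,\mathcal I_p(\sigma/\mu)^p$.

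(b) Suppose $(\kappa-1)^p\mathcal I_p\ge4096$, and either $\mu\gamma\le1-\beta$ or $\kappa\ge3$. Then $\mathcal C_p$ contains a divergent problem with quadratic sample losses on $\mathbb R^{15}$.

Solving $\kappa^p\mathcal I_p=1$ for $\gamma$ gives (4). For any fixed $\kappa>1$, the theorem shows that stationarity first fails at a step of order $(1-\beta)^{2/p}$ as $\beta\uparrow1$.

### 6.1 Proof of stability

The hypothesis gives $(\gamma L/\varepsilon)^{p-1}\le1/224$, so $\gamma L\le\varepsilon/2$.

We use the standard averaged-sequence coordinate $u=\varepsilon x+\beta s=\varepsilon y+\chi s$. One step changes $u$ to $u-g$. Put
$$
\widetilde V(z)=|u|^2+|s|^2+2(\beta+\chi)F(x'),\qquad \mathcal H=\langle y,\bar g\rangle,\qquad \mathcal D=\mathcal H+|s|^2 .
$$
Strong convexity gives $\mathcal H\ge a|y|^2$ and $\mathcal H\ge F(y)$. Cocoercivity of $\nabla F$ gives $|\bar g|^2\le\gamma L\mathcal H$. By (9) and (11),
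$$
\widetilde V(z_+(\bar g))\le\widetilde V(z)-2\varepsilon\mathcal H-(1-\beta^2)|s|^2+2|\bar g|^2\le\widetilde V(z)-\varepsilon\mathcal D .
$$

Next we compare $\widetilde V$ with $\mathcal D$. Since $|x'-y|\le2|s|$ and $\gamma L\le1/2$, smoothness gives
$$
F(x')\le F(y)+2|\bar g||s|+|s|^2\le\tfrac32\mathcal H+2|s|^2 .
$$
Also $|u|^2\le2M\mathcal H+2|s|^2$. Hence $\widetilde V\le11M\mathcal D$.

Concavity of $t^{p/2}$ and the bound $(p/2)11^{p/2-1}\ge1/7$ now yield
$$
\widetilde V(z_+(\bar g))^{p/2}\le\widetilde V(z)^{p/2}-\frac{\varepsilon M^{p/2-1}}{7}\mathcal D^{p/2}=\widetilde V(z)^{p/2}-\frac{(a\mathcal D)^{p/2}}{7\mathcal I_p}.
$$

It remains to add the noise. As a function of $g$, $\widetilde V(z_+(g))=h+2|v-g|^2$ with $h\ge0$. Apply Lemma A.1(ii) with $w=(\sqrt h,\sqrt2(v-\bar g))$ and $\xi=(0,\sqrt2(\bar g-g))$. Since $\|g-\bar g\|_p\le\gamma(2L|y|+\sigma)$, the noise adds at most
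$$
2^{2-p/2}\gamma^p(2L|y|+\sigma)^p\le16\kappa^p(a\mathcal D)^{p/2}+4\gamma^p\sigma^p .
$$
As $16\kappa^p\le1/(14\mathcal I_p)$, we obtain
$$
\mathbb E_z\widetilde V(Z_1)^{p/2}\le\widetilde V(z)^{p/2}-\frac{(a\mathcal D)^{p/2}}{14\mathcal I_p}+4\gamma^p\sigma^p .
\tag{19}
$$
This is a geometric drift inequality, because $\mathcal D\ge\widetilde V/(11M)$. Since $\widetilde V$ is comparable to $|z|^2$, stability follows. Integrating (19) against an invariant law and using $\mathcal D\ge a|y|^2$ gives the moment bound. ∎

### 6.2 Proof of divergence

First suppose $a>\varepsilon$ and $\kappa\ge3$. Since $\beta(1+2\beta)\le\frac32(1+\beta)$,
$$
\mu\widehat\gamma\ge\frac{a}{\varepsilon+3a/2}>\frac25 .
$$
Thus $2\mu/\widehat\gamma-\mu^2<4\mu^2\le\tau^2/2$. Theorem 4.2(a) applies with $d=15$ and $t=\tau$, and the resulting problem lies in $\mathcal C_2\subset\mathcal C_p$.

From now on let $a\le\varepsilon$. Then
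$$
0<b<1,\qquad 1-b\le2\varepsilon,\qquad 0<\Delta:=D/c_1\le2a(1-b)\le4a\varepsilon .
\tag{20}
$$

We concentrate the noise in bursts. Use (15) with $d=15$ and $t=L-\mu$. Let $R=q^{-1/p}$ with probability $q$, and $R=0$ otherwise; the value of $q$ is chosen below. Since $\|R\|_p=1$ and $p<2$, Minkowski's inequality puts this problem in $\mathcal C_p$.

A step without a burst maps $z$ to $Az$. At a burst, Lemma 4.1 gives, for every monic form,
$$
\mathbb E_z\Big[\frac1{P(Z_1)}\,\Big|\,R_1>0\Big]\le\frac1{P(Az)+J|y|^2},\qquad J=\tfrac12a^2(\kappa-1)^2q^{-2/p}.
\tag{21}
$$

**Case 1: $(\kappa-1)^pa^{p/2}/\varepsilon\ge32$.** Take $q=\min\{1,8\varepsilon\}$ and $P=Q/c_1$. For $z\ne0$ put $v=\Delta|y|^2/P(z)$, so that $P(Az)=(1-v)P(z)$.

We claim that $v\le1-b^2\le4\varepsilon$. On one coordinate, (13) is the $2\times2$ identity
$$
A^{\mathsf T}PA=P-\Delta ee^{\mathsf T},\qquad e=(1+\eta,-\eta)^{\mathsf T}.
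$$
Taking determinants gives $b^2=1-\Delta e^{\mathsf T}P^{-1}e$. The claim follows by Cauchy–Schwarz and summation over coordinates.

Let $\Lambda=J/\Delta$. By (20), $q\le8\varepsilon$ and $p<2$,
$$
q\Lambda\ge\frac{a(\kappa-1)^2q^{1-2/p}}{8\varepsilon}\ge\Big\{\frac{(\kappa-1)^pa^{p/2}}{8\varepsilon}\Big\}^{2/p}\ge4 .
$$
Also $(q-v)/(1-v)\ge q/2$, because either $q=1$ or $v\le q/2$. From (21),
$$
\begin{aligned}
P(z)\,\mathbb E_z\frac1{P(Z_1)}&\le\frac{1-q}{1-v}+\frac q{1-v+\Lambda v}\\
&=1-\frac v{1-v+\Lambda v}\Big\{\Lambda\frac{q-v}{1-v}-1\Big\}\le1-\frac v{1+\Lambda}.
\end{aligned}
$$

Thus, from any $z\ne0$, the sequence $1/P(Z_k)$ is a nonnegative supermartingale. Almost surely, $P(Z_k)$ converges to a limit in $(0,\infty]$, and $\sum_k|Y_k|^2/P(Z_k)^2<\infty$.

If the limit were finite, then $Y_k\to0$. The relation $\Theta_k=(Y_k+\eta\Theta_{k-1})/(1+\eta)$ would give $Z_k\to0$, contradicting positivity of the limit. Hence $P(Z_k)\to\infty$. A chain started at $0$ leaves $0$ almost surely at the first burst, so it diverges too.

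**Case 2: $(\kappa-1)^pa^{p/2}/\varepsilon<32$.** The hypothesis forces $M^{1-p/2}>128$. Hence $M=\varepsilon^2/a>2^{14}$ and $\mathcal I_p=(a/\varepsilon)^{p-1}$. Put $\delta=2a/\varepsilon=2\varepsilon/M$, and take $q=4\delta$.

For $r\ge0$, (8) gives
$$
\varphi(1-r)=a-r(1-b+a)+r^2\le a-r(\varepsilon-r).
$$
At $r=\delta$ and at $r=\varepsilon-\delta$, the right side is $\delta^2-a<0$. Since $\varphi(0)$ and $\varphi(1)$ are positive, the roots satisfy $1-\delta<\lambda_1<1$ and $0<\lambda_2<\beta+\delta$. Also $\lambda_2=b/\lambda_1\ge b$. Therefore
$$
\varepsilon/2\le\lambda_1-\lambda_2\le2\varepsilon .
$$

Let $\ell(z)=x-\lambda_2x'$, so that $\ell(Az)=\lambda_1\ell(z)$. Diagonalizing $A$ gives
$$
y(A^jz)=\alpha\lambda_1^j\ell(z)+\lambda_2^jw,\qquad \alpha=\frac{(1+\eta)\lambda_1-\eta}{\lambda_1-\lambda_2}\ge\frac1{4\varepsilon},
$$
for a vector $w$ that depends on $z$ but not on $j$.

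Fix $z$ with $\ell=\ell(z)\ne0$. Call $j\ge0$ *bad* if $|y(A^jz)|<\alpha\lambda_1^j|\ell|/2$. For a bad $j$, the triangle inequality gives
$$
\frac12<\Big(\frac{\lambda_2}{\lambda_1}\Big)^j\frac{|w|}{\alpha|\ell|}<\frac32 .
$$
Since $\log(\lambda_1/\lambda_2)\ge\varepsilon/2$, there are at most $1+2(\log3)/\varepsilon\le4/\varepsilon$ bad indices.

Let $T$ be the number of steps before the first burst, so that $\mathbb P(T=j)=q(1-q)^j$. Since $\lambda_1^2\ge1-q/2$, the numbers $q(1-q)^j\lambda_1^{-2j-2}$ are each at most $2q$, and their sum is at most $2$. Apply (21) with $P=|\ell(\cdot)|^2$, and separate the bad indices from the rest:
$$
\begin{aligned}
\mathbb E_z\frac{|\ell|^2}{|\ell(Z_{T+1})|^2}
&\le\sum_{j\ge0}\frac{q(1-q)^j|\ell|^2}{\lambda_1^{2j+2}|\ell|^2+J|y(A^jz)|^2}\\
&\le\frac{8q}\varepsilon+\frac8{J\alpha^2}\le\frac{64}M+\frac{128\varepsilon^2}J .
\end{aligned}
$$
Here $J/\varepsilon^2=\frac12\{(\kappa-1)^p\mathcal I_p/8\}^{2/p}\ge256$. So the right side is less than $3/4$.

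Let $k_1<k_2<\cdots$ be the burst times. From every start, the $\sigma^2$ term in Lemma 4.1 gives $\mathbb E|\ell(Z_{k_1})|^{-2}<\infty$. By the strong Markov property, $\mathbb E|\ell(Z_{k_n})|^{-2}\le C(3/4)^n$. Between bursts, $\ell$ is multiplied by $\lambda_1$ at each step, so
$$
\mathbb E\max_{k_n\le k<k_{n+1}}|\ell(Z_k)|^{-2}\le\mathbb E\lambda_1^{-2T}\cdot C(3/4)^n\le2C(3/4)^n .
$$
These bounds are summable. Hence $|\ell(Z_k)|\to\infty$ almost surely. ∎

## 7. Initialization-robust limit theory

Moment stability alone does not give uniqueness of the invariant law. The following condition does. It holds whenever $G$ contains an independent nondegenerate Gaussian summand, however small.

**Assumption 7.1 (Nondegenerate noise).** For every ball $K\subset\mathbb R^d$ there is $c_K>0$ such that $\mathbb P\{G(\theta,X)\in E\}\ge c_K\operatorname{Leb}(E)$ for all $\theta\in K$ and all Borel sets $E\subset K$.

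**Theorem 7.2.** Let a problem in $\mathcal C_p$ satisfy Assumption 7.1 and the step condition of Theorem 3.3 or Theorem 6.1(a). Then its invariant law is unique. Let $\Theta^\circ$ be the stationary process and $\theta_\infty=\mathbb E\Theta_0^\circ$.

From every initial pair, the law of $Z_k$ converges geometrically in total variation, and $n^{-1}\sum_{k=1}^n\Theta_k\to\theta_\infty$ almost surely. If $p\ge2$, then also
$$
\frac1{\sqrt n}\sum_{k=1}^n(\Theta_k-\theta_\infty)\Rightarrow\mathcal N(0,\Sigma),\qquad \Sigma=\sum_{j\in\mathbb Z}\operatorname{Cov}(\Theta_0^\circ,\Theta_j^\circ).
$$

*Proof.* We use Meyn and Tweedie (2009, Theorems 15.0.1, 16.0.1 and 17.0.1). Suppose an irreducible aperiodic chain satisfies
$$
\mathbb E_z\mathcal W(Z_1)\le(1-c)\mathcal W(z)+C\,\mathbf 1_{\mathcal K}(z)
$$
for some $c>0$, a finite function $\mathcal W\ge1$ and a small set $\mathcal K$. Then it has a unique invariant law, which it approaches geometrically from every state. From every state, integrable functions obey the strong law. Functions $h$ with $h^2\le\mathcal W$ obey the central limit theorem, with variance equal to the sum of their stationary autocovariances.

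Apply Assumption 7.1 to two consecutive steps. For every ball $\mathcal K\subset\mathbb R^{2d}$, the law of $Z_2=(\Theta_2,\Theta_1)$ dominates a positive multiple of Lebesgue measure on $\mathcal K$, uniformly over starts in $\mathcal K$. Thus balls are small. Moreover, every set of positive Lebesgue measure has positive probability at every time $k\ge2$. This gives irreducibility and aperiodicity.

By $L^p$ stability, choose $n$ with $\mathbb E_z|Z_n|^p\le|z|^p/2+C$. The function $\mathcal W(z)=1+\sum_{k=0}^{n-1}\mathbb E_z|Z_k|^p$ is comparable to $1+|z|^p$, and
$$
\mathbb E_z\mathcal W(Z_1)\le\mathcal W(z)-|z|^p/2+C .
$$
This gives the drift condition for a large ball. Apply the cited results to linear functions of $\Theta$, and use the Cramér–Wold device. ∎

The divergent examples of Theorem 4.2 satisfy Assumption 7.1. So at $p=2$ the boundary in Theorem 7.2 cannot be moved.

## 8. Discussion and extensions

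The gap between Wu's certificate and his scalar benchmark closes at different ends for two classes. For monotone operators, the certificate is optimal as $L/\mu\to\infty$. For gradients, stationarity extends all the way to the scalar benchmark and no further. The difference comes from inequality (9).

Several quantitative questions remain. For $p>2$, we locate the threshold for a finite $p$th moment only within a factor $p-1$ in $\widehat\gamma$. For $p<2$, the constants in Theorem 6.1 are far from optimal, and earlier certificates can be numerically larger at moderate momentum. The dimension in Theorem 4.2 grows as the step approaches the boundary, so invariant laws may persist at larger steps in a fixed dimension. Finally, our examples with multiplicative noise use nonconvex sample losses, and they do not determine the boundary under samplewise convexity.

## Appendix A. Power and inverse-moment inequalities

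**Lemma A.1.** Let $w$ be a fixed Euclidean vector and $\xi$ a random vector in $L^p$.

(i) If $p\ge2$, then $\|w+\xi\|_p^2\le|w|^2+2\langle w,\mathbb E\xi\rangle+(p-1)\|\xi\|_p^2$.

(ii) If $1<p<2$ and $\mathbb E\xi=0$, then $\mathbb E|w+\xi|^p\le|w|^p+2^{2-p}\mathbb E|\xi|^p$.

*Proof.* Both parts are known. Part (i) is the smoothness inequality for $L^p$ (Ball, Carlen and Lieb, 1994; Pinelis, 1994). To verify it, put $h(t)=\mathbb E|w+t\xi|^p$. We may assume $h>0$, by appending a small constant coordinate to $w$ and passing to the limit. Hölder's inequality gives $h''\le p(p-1)h^{1-2/p}\|\xi\|_p^2$. Hence $(h^{2/p})''\le2(p-1)\|\xi\|_p^2$. Since $(h^{2/p})'(0)=2\langle w,\mathbb E\xi\rangle$, Taylor's formula proves (i).

For (ii), take expectations in the pointwise inequality
$$
|w+\xi|^p\le|w|^p+p|w|^{p-2}\langle w,\xi\rangle+2^{2-p}|\xi|^p ,
$$
stated for example in Wu (2026, Lemma A.1(ii)). ∎

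Bounds of the following kind are familiar, in the isotropic case, from James–Stein risk calculations.

**Lemma A.2.** Let $\xi$ be Gaussian with mean $v$ and covariance $\Sigma$, whose largest eigenvalue is $\lambda>0$. If $\operatorname{tr}\Sigma>4\lambda$ and $h\ge0$, then
$$
\mathbb E\frac1{h+|\xi|^2}\le\frac1{h+|v|^2+\operatorname{tr}\Sigma-4\lambda}.
$$

*Proof.* Diagonalize $\Sigma$, with eigenvalues $\lambda_i$, and put $n=\operatorname{tr}\Sigma/\lambda$. For $t\ge0$, Bernoulli's inequality gives $1+2t\lambda_i\ge(1+2t\lambda)^{\lambda_i/\lambda}$. Thus
$$
\mathbb Ee^{-t|\xi|^2}=\prod_i\frac{\exp\{-tv_i^2/(1+2t\lambda_i)\}}{\sqrt{1+2t\lambda_i}}\le(1+2t\lambda)^{-n/2}\exp\Big\{-\frac{t|v|^2}{1+2t\lambda}\Big\}.
$$
Multiply by $e^{-th}$, integrate over $t>0$, and substitute $u=t/(1+2t\lambda)\le t$:
$$
\mathbb E\frac1{h+|\xi|^2}\le\int_0^{1/(2\lambda)}(1-2\lambda u)^{n/2-2}e^{-u(h+|v|^2)}\,du .
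$$
Since $n>4$, we have $(1-2\lambda u)^{n/2-2}\le e^{-(n-4)\lambda u}$. Extending the integral to $(0,\infty)$ proves the claim. ∎
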